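\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\bW}{\mathbf W}
\newcommand{\bJ}{\mathbf J}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\med}{med}

\title{Exact Dynamics and Optimal Sample Complexity\\
of Kernel Recursive Feature Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
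\maketitle

\begin{abstract}
A kernel recursive feature machine (RFM) fits kernel ridge regression,
computes the average gradient outer product (AGOP) of the fit on the training
points, and refits with a metric obtained from that matrix. We determine how
few samples this scheme needs on Gaussian multi-index models in dimension
$d$. For an explicit kernel and spectral update, we show that RFM recovers
the index space of every model with leap exponent $k$ from
$\widetilde O(d^{\max\{1,k/2\}})$ samples. The same dataset is reused at every
iteration, the AGOP is not debiased, and the ridge parameter is arbitrary.
For one-hot labels, $k$ is the generative leap exponent, and the exponent
$k/2$ matches the known lower bound for low-degree polynomial algorithms.
We also identify the deterministic path followed by the learned features.
The result depends on evaluating the gradients in sample: each training point
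contributes to its own gradient, and this contribution amplifies the signal
carried by the other points.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Recursive feature machines (RFMs) were introduced to give kernel methods the
ability to learn features~\cite{rfm}. An RFM fits a kernel predictor, forms
its average gradient outer product (AGOP), and uses a spectral transform of
this matrix as the metric of the next kernel. The standard test of such an
ability is the multi-index model, in which the label depends on a
$d$-dimensional input only through a subspace of fixed dimension $r$.

The difficulty of a Gaussian multi-index model is measured by its leap
exponent $k$~\cite{leap,dlb}. Informally, $k$ is the largest polynomial degree
needed to find new relevant directions once some are known. Purpose-built
spectral methods succeed with about $d^{k/2}$ samples, and low-degree
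polynomial algorithms cannot improve this exponent~\cite{dlb}. Guarantees for
RFM have remained far from this threshold. Cheng, Kiani, Lu and
Radhakrishnan~\cite{source} control the whole trajectory of \emph{linear} RFM
on one fixed dataset, and ask for a nonlinear counterpart. For kernel
predictors, Zhu, Davis, Drusvyatskiy and Fazel~\cite{zhuagop} analyze the
first AGOP. On the hypercube, it recovers the subspace from $d^{k+c}$ samples,
for any $c\in(0,1)$, when the part of the target of degree at most $k$ already
involves every relevant direction.

This leaves three questions.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Exact dynamics:} \emph{Which features does a nonlinear RFM hold
after each iteration, and where does it stop?}
\item \textbf{Trajectory recovery:} \emph{Does the algorithm follow this path
when all iterations share one dataset?}
\item \textbf{Optimality:} \emph{Can RFM match the best efficient algorithms,
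or does the use of kernel regression and the AGOP cost a power of $d$?}
\end{enumerate}

\paragraph{Main contributions.}
We answer these questions for an explicit kernel, the product of a Gaussian
Mahalanobis kernel and a normalized polynomial kernel. The spectral transform
keeps the outlying eigenvectors of the AGOP.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Exact dynamics.} Proposition~\ref{prop:population} describes the
limiting feature path by a recursion that does not involve $d$. Within $r$
steps it reaches exactly the part of the index space accessible by leaps of
order at most $k$.
\item \textbf{Trajectory recovery.} Theorem~\ref{thm:main}, our main result,
shows that $n\ge d^{k/2}\operatorname{polylog}d$ samples suffice to follow this
path. The error is $\widetilde O(d^{k/2}/n+(d/n)^{1/4})$ throughout the first
$\sqrt d$ iterations. Data reuse is handled by Theorem~\ref{thm:uniform}, which
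controls the AGOP for all projection metrics of rank at most $r$ at once.
\item \textbf{Optimality.} Consequently, RFM learns every Gaussian multi-index
classification model, with any fixed number of classes, at the exponent of the
low-degree lower bound (Corollary~\ref{cor:learning}). Real-valued labels are
covered after binning.
\end{enumerate}
The regression step and the AGOP are the usual ones. We use no sample
splitting, unlabeled data, or deletion of diagonal terms. The kernel and the
spectral transform are our choices, and we make no claim about the default
Laplace kernel with a power update.

\paragraph{Relation to adjacent theory.}
The closest work is that of Damian, Lee and Bruna~\cite{dlb}. They attain
$d^{k/2}$ with a Hermite U-statistic derived from tensor
unfolding~\cite{tensorpca}; see also~\cite{harmonic}. From them we take the use
of Hermite features and the idea of conditioning on learned directions through
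a kernel. They observe that the positive semidefinite plug-in version of their
statistic needs $d^{(2k-1)/3}$ samples, and they delete its diagonal terms to
reach $d^{k/2}$. The AGOP is itself a positive semidefinite plug-in statistic
with such diagonal terms. We show that it can nevertheless reach $d^{k/2}$.

The signal comes from a cross term in the in-sample AGOP. This term has the
form of the FACT matrix of~\cite{fact} and is related to the derivative-norm
statistic of~\cite{zhuirkm}. Both were proposed as replacements for, or
additions to, the AGOP. The method of~\cite{zhuirkm} learns coordinate-sparse
targets of leap $k$ from $d^{k-1+c}$ fresh samples per iteration.
Dandi et al.~\cite{lofi} argue that the sample size needed by an AGOP update is
tied to the prediction threshold of the preceding kernel fit. Our result shows
that a suitable kernel removes this tie. Alternating between gradient estimates
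and metric updates goes back to~\cite{hristache,xia}, and RFM with a general
spectral transform appears in~\cite{linrfm}. That data reuse can help learning
is known for gradient descent on neural networks~\cite{reuse1,reuse2}. There it
acts by transforming the labels, which is a different mechanism.

\paragraph{Organization.}
Section~\ref{sec:algorithm} defines the algorithm.
Section~\ref{sec:population} derives the population path, and
Section~\ref{sec:finite} states the finite-sample results, whose proofs are in
Appendix~\ref{app:proofs}.

\section{Kernel RFM}\label{sec:algorithm}

We observe $n$ independent copies $(x_i,y_i)$ of a pair
$(x,y)\in\R^d\times\R^p$ with
\begin{equation}\label{eq:model}
x\sim N(0,I_d),\qquad \|y\|=1,\qquad f(x):=\E[y\mid x]=f_*(U^\top x).
\end{equation}
Here $U\in\R^{d\times r}$ has orthonormal columns, and $r$, $p$ and the
measurable link $f_*$ are fixed as $d$ grows. The \emph{index space} is
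$\cU:=\range U$. We take it to be minimal, so that $f$ is not a function of the
projection onto a proper subspace of $\cU$. The condition $\|y\|=1$ holds for
one-hot and for $\pm1$ labels. A real label $Y\in[-1,1]$ can be encoded as
$(Y,\sqrt{1-Y^2})$. Unmarked norms are Euclidean or operator norms, and $\Pi_S$
is the orthogonal projector onto a subspace $S$.

\paragraph{Parameters.}
Fix an integer $k\ge2$ and numbers $\theta>0$ and $0<\eta\le1/(k\sqrt r)$. Put
$q:=k+1$. For $d^{k/2}\le n\le d^{(k+1)/2}$, set
\begin{equation}\label{eq:parameters}
\delta:=\max\Big\{\frac{d^{k/2}}n,\Big(\frac dn\Big)^{1/4}\Big\},\qquad
\zeta:=\frac{\delta n}{d^{q/2}},\qquad
\gamma:=k!\sqrt{\frac n{d^k}},\qquad
\vartheta:=\sqrt{\frac d{\delta n}}.
\end{equation}
The upper bound on $n$ is harmless, since with more data one can raise $k$ or
discard samples. Thus $k$ can be chosen from $n$ and $d$, and the algorithm
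needs only an upper bound on $r$.

\paragraph{The kernel.}
Let $P_j(x,x'):=\sum_{|\alpha|=j}h_\alpha(x)h_\alpha(x')$, where the $h_\alpha$
are the orthonormal Hermite polynomials. Mehler's formula
\begin{equation}\label{eq:mehler}
\sum_{j\ge0}t^jP_j(x,x')=(1-t^2)^{-d/2}
\exp\Big(\frac{t\,x\cdot x'-t^2(\|x\|^2+\|x'\|^2)/2}{1-t^2}\Big)
\end{equation}
shows that $P_j$ can be evaluated in $O(d)$ operations. Define
\[
P(x,x'):=\theta\,\psi(x)\psi(x')+\sum_{j=1}^qa_jP_j(x,x'),\qquad
\psi(x):=d^{1/4}\Big(1-\frac{\|x\|^2-d}{2\sqrt d}\Big),
\]
with $a_1=a_2=\theta$, $a_j=\eta^j$ for $3\le j\le k$, and $a_q=\zeta$. The
typical size of $P(x,x)$ is $D:=\zeta d^q/q!$. Put $\rho(x):=P(x,x)/D$ and
$w:=\rho^{-(1-\gamma)/2}$. For a metric $\Pi\succeq0$, our kernel is
\begin{equation}\label{eq:kernel}
\boxed{\;K_\Pi(x,x'):=w(x)P(x,x')w(x')\,\kappa_\Pi(x,x'),\qquad
\kappa_\Pi(x,x'):=e^{-(x-x')^\top\Pi(x-x')/2}.\;}
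\end{equation}
It is smooth and positive semidefinite. The metric enters only through the
Gaussian factor.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1 (Kernel RFM).}
Given the data and $\lambda\ge0$, set $\Pi_0:=0$. For $t=0,1,\dots$:
\begin{enumerate}[leftmargin=2em,itemsep=2pt]
\item \emph{Predictor fit.}
$\hat f_t(x):=\sum_i\alpha_iK_{\Pi_t}(x,x_i)$, where
$\sum_iK_{\Pi_t}(x_l,x_i)\alpha_i+\lambda\alpha_l=y_l$ for all $l$.
\item \emph{AGOP.}
$G_t:=\frac1n\sum_{l=1}^n\nabla\hat f_t(x_l)\nabla\hat f_t(x_l)^\top$, where
$\nabla\hat f_t(x)\in\R^{d\times p}$.
\item \emph{Feature update.}
$\Pi_{t+1}:=\phi\big(G_t/\med G_t\big)$, where
$\phi(s):=\one\{|s-1|>\vartheta\}$ acts on eigenvalues and $\med G_t$ is the
median eigenvalue.
\end{enumerate}}}
\medskip

\noindent Every $\Pi_t$ is an orthogonal projector, and an iteration costs
$O(n^3)$ operations.

\paragraph{Why in-sample gradients help.}
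The following heuristic explains the design and is not used in the proofs. Let
\[
\tau:=\delta\sqrt{n/d}.
\]
Take a scalar label and $\Pi=0$. After rescaling, the gradient at the training
point $x_l$ is approximately
\[
c\,y_lx_l+\mu(x_l)+\text{noise of size $\tau$ per coordinate}.
\]
Here $\mu$ is a signal of size one. The first term is the contribution of
$x_l$ to its own gradient, and $c$ is proportional to $\gamma$. The bulk of the
AGOP spectrum has width $(c^2+\tau^2)\sqrt{d/n}$.

If $c=0$, as for gradients at $n$ held-out points, the signal in the AGOP is
$\E[\mu\mu^\top]$. It is visible when $\tau^2\sqrt{d/n}\ll1$. Even at the
smallest noise level of a degree-$k$ kernel, $\tau^2=d^{k-1}/n$, this requires
$n\gg d^{(2k-1)/3}$. If $c\ne0$, the AGOP also contains the cross term
$c\,\E[yx\mu^\top]$. Our $\gamma$ gives $c=\tau$, which multiplies the signal
by $\tau$ and widens the bulk by only a constant factor. The condition becomes
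$\tau\sqrt{d/n}\ll1$, which allows $n\gg d^{k/2}$.

The radial feature $\psi$ cancels an indefinite part of this cross term. The
term of degree $q$ makes the AGOP large along $\range\Pi$, so that learned
directions are retained.

\section{Population dynamics and their endpoint}\label{sec:population}

For a subspace $S\subseteq\cU$, write $x=(z,\bar x)\in S\oplus S^\perp$.
Expanding in Hermite polynomials of $\bar x$, with coefficients depending on
$z$, gives an orthogonal decomposition $f=\sum_{b\ge0}f_{S,b}$, where
$f_{S,b}$ has degree $b$ in $\bar x$. We write $f_b$ when $S$ is clear and set
$f_{-1}:=0$. Inner products $\langle\cdot,\cdot\rangle$ are in Gaussian $L^2$,
where the adjoint of $\partial_v$ is $\partial_v^*=v\cdot x-\partial_v$.

Call $S$ \emph{$k$-closed} if $f_{S,1}=\dots=f_{S,k}=0$. No polynomial of
degree at most $k$ reveals a new direction at such a subspace. The index space
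is $k$-closed.

\begin{lemma}[Closed subspaces are barriers]\label{lem:closed}
Let $S\subseteq S'\subseteq\cU$ with $S'$ $k$-closed. Then
$\partial_vf_{S,b}=0$ for all $v\perp S'$ and $1\le b\le k$.
\end{lemma}
\begin{proof}
Let $\varphi$ have Hermite degree $b-1$ in the variables of $S^\perp$. In the
variables of $S'^\perp$, the function $\partial_v^*\varphi$ has only components
of degrees $1,\dots,b$. Hence
$\langle\partial_vf_{S,b},\varphi\rangle=\langle f,\partial_v^*\varphi\rangle=0$.
\end{proof}

Let $P_a^S$ be the degree-$a$ Hermite kernel on $S$, and define
\[
(\cK_a\varphi)(z,\bar x):=
\E_{z'}\big[e^{-\|z-z'\|^2/2}P_a^S(z,z')\varphi(z',\bar x)\big].
\]
These operators are positive semidefinite and commute with derivatives in
$\bar x$. The operator $\cK_0$ is injective, because the Gaussian kernel has a
positive Fourier transform. Define symmetric matrices $A_S$ and $B_S$ that
vanish on $S$ and satisfy, for $v\perp S$,
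\begin{align}
v^\top B_Sv&:=\langle\partial_vf_1,(\cK_0+\cK_1)\partial_vf_1\rangle
+\langle\partial_vf_2,\cK_0\partial_vf_2\rangle,\label{eq:B}\\
v^\top A_Sv&:=\sum_{j=3}^k\eta^j\sum_{b=1}^j
\Big(\langle\partial_vf_b,\cK_{j-b}\partial_vf_b\rangle
+\langle f_{b-2},\cK_{j-b}\partial_v^2f_b\rangle\Big).\label{eq:A}
\end{align}
Both vanish on $\cU^\perp$, and in the basis $U$ they do not depend on $d$. We
will see that $F_S:=A_S+\theta B_S$ is the limiting anisotropic part of the
AGOP on $S^\perp$. The \emph{population path} is
\begin{equation}\label{eq:path}
S_0:=\{0\},\qquad S_{t+1}:=S_t\oplus\big(\range A_{S_t}+\range B_{S_t}\big).
\end{equation}
It does not depend on $\theta$.

\begin{proposition}[Population path and endpoint]\label{prop:population}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0pt]
\item There is a smallest $k$-closed subspace $\cU_k$, and $S_t=\cU_k$ for all
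$t\ge r$.
\item For all $\theta>0$ outside an exceptional set of at most $r$ values,
$S_{t+1}=S_t\oplus\range F_{S_t}$ for every $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose $S_t\subseteq S'$ with $S'$ $k$-closed. By Lemma~\ref{lem:closed}
and polarization of \eqref{eq:B}--\eqref{eq:A}, both $A_{S_t}$ and $B_{S_t}$
annihilate $S'^\perp$. So the path stays inside every $k$-closed subspace.
Within $r$ steps it stops at a subspace $S$ with $A_S=B_S=0$. It remains to
show that this $S$ is $k$-closed.

Since $\cK_0$ is injective, $B_S=0$ gives $f_1=f_2=0$. Put
$\cL_b:=\sum_{a=0}^{k-b}\eta^a\cK_a$ and
$n_b^2:=\eta^b\langle f_b,\cL_bf_b\rangle$. Let $\Delta$ be the Laplacian in
$\bar x$. Taking the trace in \eqref{eq:A} gives
\[
\tr A_S=\sum_{b=3}^k\Big(b\,n_b^2+\eta^b\langle f_{b-2},\cL_b\Delta f_b\rangle\Big).
\]
As $f_b$ depends on at most $r$ coordinates,
$\langle\Delta f_b,\cL_b\Delta f_b\rangle\le r\,b(b-1)\langle f_b,\cL_bf_b\rangle$.
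Also $\cL_b\preceq\cL_{b-2}$. By Cauchy--Schwarz, the second term of each
summand has modulus at most $\eta k\sqrt r\,n_{b-2}n_b\le n_{b-2}n_b$. Since
$n_1=n_2=0$, we get $0=\tr A_S\ge2\sum_bn_b^2$. Finally $\cL_b\succeq\cK_0$,
so $f_3=\dots=f_k=0$.

(ii) Restrict $A:=A_{S_t}$ and $B:=B_{S_t}\succeq0$ to
$V_t:=\range A+\range B$. Suppose $(A+\mathrm iB)v=0$ for a vector $v$ in the
complexification of $V_t$. The imaginary part of $v^*(A+\mathrm iB)v$ gives
$Bv=0$. Then $Av=0$, and so $v=0$. Therefore $\det(A+\theta B)$ is a nonzero
polynomial in $\theta$, with at most $\dim V_t$ roots, and
$\sum_t\dim V_t\le r$.
\end{proof}

\paragraph{Connection with the leap exponent.}
Start from $S=\{0\}$. While $S\ne\cU$, take the least $b\ge1$ with
$f_{S,b}\ne0$, and add to $S$ the directions on which $f_{S,b}$ depends. The
\emph{leap exponent} $k^\star$ is the largest $b$ encountered. If $k<k^\star$,
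one of the proper subspaces visited is $k$-closed. If $k\ge k^\star$,
Lemma~\ref{lem:closed} places all subspaces visited inside $\cU_k$. Thus
\begin{equation}\label{eq:leap}
\cU_k=\cU\quad\Longleftrightarrow\quad k\ge k^\star.
\end{equation}
For one-hot labels, $f$ is the conditional law of the class, and $k^\star$ is
the generative leap exponent of~\cite{dlb}.

\section{Finite-sample recovery at the computational threshold}\label{sec:finite}

Throughout this section, $\theta$ lies outside the exceptional set of
Proposition~\ref{prop:population}. A value drawn uniformly from $[1,2]$ does so
almost surely. Constants may depend on $(k,r,p,\eta,\theta,f_*)$, but not on
$d$, $n$, $U$ or $\lambda$.

\begin{theorem}[Trajectory recovery with data reuse]\label{thm:main}
There are constants $C_0,C,d_0$ such that the following holds under
model~\eqref{eq:model}. If $d\ge d_0$ and
\begin{equation}\label{eq:n}
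d^{k/2}(\log d)^{C_0}\le n\le d^{(k+1)/2},
\end{equation}
then with probability at least $1-d^{-10}$, for all $\lambda\ge0$ and all
$0\le t\le\sqrt d$, Algorithm~1 is well defined, $\rank\Pi_t=\dim S_t$, and
\[
\|\Pi_t-\Pi_{S_t}\|\le(\log d)^C\,\delta\le\frac1{\log d}.
\]
\end{theorem}

The population path has converged by time $r$. One may therefore stop as soon
as $\rank\Pi_t$ fails to increase, and the output then estimates $\cU_k$.

\paragraph{From one metric to all metrics.}
The metric $\Pi_t$ depends on the sample that is used both to fit the next
predictor and to average its gradients. We deal with this by proving a bound
for all low-rank projectors simultaneously. Let $\widehat G(\Pi)$ be the AGOP
produced by steps 1--2 at the metric $\Pi$, multiplied by $(D+\lambda)^2/n^2$.
This factor does not affect step 3. Define the deterministic matrix
\begin{equation}\label{eq:G}
G(\Pi):=\E[gg^\top],\qquad
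g:=\frac1n\sum_{i=1}^n\nabla K_\Pi(x_1,x_i)\,y_i^\top.
\end{equation}
Derivatives of kernels are always taken in the first argument. The sum includes
the term $i=1$.

\begin{theorem}[Uniform concentration of the in-sample AGOP]\label{thm:uniform}
For $d\ge d_0$ and $n$ as in \eqref{eq:n}, the following holds with probability
at least $1-d^{-10}$. For every $\lambda\ge0$, every orthogonal projector $\Pi$
of rank at most $r$, and every $v\in\R^d$,
\[
\big|v^\top\big(\widehat G(\Pi)-G(\Pi)\big)v\big|
\le(\log d)^C\,\tau^2\sqrt{d/n}\;\big(\|v\|^2+d\|\Pi v\|^2\big).
\]
\end{theorem}

When $\Pi$ is close to $\Pi_S$, the matrix $G(\Pi)$ is at least of order
$\tau^2d$ on $\range\Pi$. On the complement it is close to a multiple of the
identity plus $2\tau F_S$. The error there is $\tau^2\sqrt{d/n}=\tau\delta$ up
to logarithms, which is much smaller than the signal $\tau$. The outliers
therefore consist of the old directions and the range of $F_S$.

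\paragraph{Prediction and optimality.}
The predictors $\hat f_t$ serve to find features, and we do not claim that they
generalize. To predict, we refit once on the same data with the Gaussian factor
alone. Let $\hat f$ minimize
$\frac1n\sum_i\|y_i-h(x_i)\|^2+\delta\|h\|_{\mathcal H}^2$ over the
$\R^p$-valued reproducing kernel Hilbert space of $\kappa_{\Pi_r}$. Put
\[
\mathfrak a(\delta):=\min_h\big\{\|h-f_*\|_{L^2}^2+\delta\|h\|_{\mathcal H}^2\big\},
\]
where $h$ ranges over the corresponding space for the Gaussian kernel on
$\R^r$. This quantity does not depend on $d$. It tends to zero with $\delta$,
because that space is dense in Gaussian $L^2$.

\begin{corollary}[Learning at the optimal exponent]\label{cor:learning}
Let $k=\max\{2,k^\star\}$. Under the conditions of Theorem~\ref{thm:main}, with
probability at least $1-2d^{-10}$,
\[
\|\Pi_r-\Pi_{\cU}\|\le(\log d)^C\delta,\qquad
\|\hat f-f\|_{L^2}^2\le2\mathfrak a(\delta)+(\log d)^C\delta.
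\]
In particular, for $C_0$ large, both errors tend to zero with
$n=\lceil d^{\max\{1,k^\star/2\}}(\log d)^{C_0}\rceil$ samples.
\end{corollary}

For one-hot labels this matches the lower bound of \cite[Theorem~1]{dlb}. That
theorem concerns the task of detecting the directions of the hardest leap when
the earlier directions are given. It states that polynomials of degree
$O(\log^2d)$ cannot weakly separate the planted and null distributions if
$n=O(d^{k^\star/2-c})$ for some $c>0$. As an example, the Gaussian parity
$\operatorname{sign}(z_1\cdots z_k)$ with $z=U^\top x$ is orthogonal to every
polynomial of degree below $k$. The first AGOP recovers its index space from
$\widetilde O(d^{k/2})$ samples.

\begin{remark}[Real-valued labels]
For a real label $Y$, each step of the leap decomposition in~\cite{dlb} adds the
directions on which the degree-$b$ components of the functions
$\E[\one\{Y\in I\}\mid x]$ depend, where $I$ ranges over dyadic intervals. As
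$\cU$ has finite dimension, finitely many intervals produce all these
directions. The one-hot encoding of any finite partition that resolves these
intervals therefore has the generative leap exponent of $Y$ as its leap
exponent. Such a partition does not depend on $d$.
\end{remark}

\section{Discussion}

Kernel regression followed by an AGOP update can be as sample-efficient, in
its power of $d$, as any low-degree polynomial method for Gaussian multi-index
models. Reusing the data across iterations does not change this exponent.
Reusing it within an iteration, to evaluate the gradients, supplies the term
that carries the signal. Three questions remain.

\begin{enumerate}
\item \textbf{Default kernels.} A smooth translation-invariant kernel has zero
gradient on the diagonal, so it lacks the cross term used here. Its sample
complexity under the usual power update is not settled by our analysis.
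\item \textbf{Unbounded horizons.} After convergence we bound the drift per
step by $\widetilde O(\delta/\sqrt d)$. We do not show that the endpoint
attracts nearby metrics, as it does for linear RFM~\cite{source}.
\item \textbf{Other input distributions.} The kernel is adapted to isotropic
Gaussian inputs. It would be useful to have a data-driven rule that balances
the self-gradient against the noise for a general design.
\end{enumerate}

\appendix
\section{Proofs of the finite-sample results}\label{app:proofs}

\paragraph{Roadmap.}
Section~\ref{app:kernel} bounds the gradient of the kernel entrywise, in
operator norm and in conditional mean. Section~\ref{app:abstract} shows that
these three bounds imply concentration, and Section~\ref{app:uniform} deduces
Theorem~\ref{thm:uniform}. Section~\ref{app:mean} computes $G(\Pi)$.
Section~\ref{app:step} analyzes one feature update and proves
Theorem~\ref{thm:main} by induction. Section~\ref{app:prediction} treats the
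final predictor.

\paragraph{Conventions.}
The dimension $d$ is large. The letters $c,C$ denote positive constants and $L$
denotes a power of $\log d$. They may change from line to line and never depend
on $C_0$. For a random variable $X$ we write
\[
X\prec a\quad\text{if}\quad\|X\|_{L^m}\le(m\log d)^Ca\quad\text{for all }m\ge2.
\]
This relation respects sums, products and conditional expectations. It also
respects maxima over polynomially many variables that obey a common bound, as
one sees by taking $m\ge\log d$. By Markov's inequality, it implies $|X|\le La$
with probability at least $1-d^{-20}$. A prime marks an independent copy
$(x',y')$, $\E'$ is the expectation over that copy, and $w':=w(x')$.

From \eqref{eq:parameters} and $d^{k/2}\le n\le d^{q/2}$ we have
$\gamma\to0$ and
\begin{equation}\label{eq:relations}
d^{-1/2}\le\zeta\le\delta\le1,\quad
\tau\ge\frac1\delta,\quad
\zeta d^{q/2}=\tau\sqrt{nd},\quad
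n\tau=\frac{q\gamma D}d,\quad
\frac\gamma{\sqrt d}\le\frac{k!}{\sqrt n}.
\end{equation}
Under \eqref{eq:n}, $\delta\le(\log d)^{-C_0/4}$. We choose $C_0$ last, so that
$L\sqrt\delta\to0$ for each of the finitely many $L$ that occur.

\subsection{Kernel estimates}\label{app:kernel}

\begin{lemma}[Normalization and self-gradient]\label{lem:normalization}
Regard $\rho$ and $w$ as functions of $u:=\|x\|^2/d$. Then $w-1\prec d^{-1/2}$
and $\rho^\gamma-1\prec\gamma d^{-1/2}$, and the first $q$ derivatives of $w$ in
$u$ are $\prec1$. There are radial functions $\nu\prec1/d$ and $\chi$, with
$\chi-1\prec d^{-1/2}$, such that for every $\Pi$,
\[
\nabla w=-\nu w\,x,\qquad K_\Pi(x,x)=D\rho(x)^\gamma,\qquad
\nabla K_\Pi(x,x')\big|_{x'=x}=n\tau\,\chi(x)\,x.
\]
\end{lemma}

\begin{proof}
On the diagonal, \eqref{eq:mehler} equals
$(1-t^2)^{-d/2}\exp(t\|x\|^2/(1+t))$. So $P_j(x,x)$ is $\|x\|^{2j}/j!$ plus a
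fixed polynomial in $(\|x\|^2,d)$ of total degree at most $j-1$. Also $\psi^2$
is a quadratic in $u$ with coefficients $O(d^{3/2})$. Since
$d^k/D\le q!\,d^{-1/2}$, it follows that
\[
\rho=u^q+d^{-1/2}R(u),
\]
where $R$ is a polynomial of degree at most $q$ with bounded coefficients.
Write $\dot\rho$ for the derivative in $u$. As $u-1\prec d^{-1/2}$, both
$\rho-1$ and $\dot\rho-q$ are $\prec d^{-1/2}$.

We have $\rho\ge c$ when $|u-1|\le1/2$, an event whose complement has
probability at most $2e^{-cd}$. Everywhere,
$P(x,x)\ge\theta(\psi^2+\|x\|^2)\ge\theta$, so $\rho\ge d^{-C}$. Therefore
$\|1/\rho\|_{L^m}\le C+2d^Ce^{-cd/m}$, and $1/\rho\prec1$. The bounds on $w$,
its derivatives and $\rho^\gamma$ follow, and
$\nu=(1-\gamma)\dot\rho/(d\rho)$.

By symmetry of the kernel, its gradient on the diagonal is
$\frac12\nabla(D\rho^\gamma)=\gamma D\rho^{\gamma-1}\dot\rho\,x/d$. By
\eqref{eq:relations} this is $n\tau\chi x$ with
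$\chi:=\rho^{\gamma-1}\dot\rho/q$.
\end{proof}

Differentiating \eqref{eq:mehler} gives
$\nabla P_j=x'\sum_{a\ge0}P_{j-1-2a}-x\sum_{a\ge0}P_{j-2-2a}$, where kernels of
negative index are zero. Also $\nabla\psi=-d^{-1/4}x$. Hence
\begin{equation}\label{eq:gradient}
\partial_vK_\Pi(x,x')=\kappa_\Pi W_1\,(v\cdot x')+\kappa_\Pi W_2\,(v\cdot x)
+\sqrt d\,(\partial_v\kappa_\Pi)\,W_3,
\end{equation}
where the following functions of $(x,x')$ do not depend on $\Pi$ or $v$:
\begin{gather*}
W_1:=ww'\sum_{j=1}^q\sum_{a\ge0}a_jP_{j-1-2a},\qquad
W_3:=d^{-1/2}ww'P,\\
W_2:=-ww'\Big(\sum_{j=1}^q\sum_{a\ge0}a_jP_{j-2-2a}
+\theta d^{-1/4}\psi(x')+\nu(x)P\Big).
\end{gather*}
For a function $W(x,x')$, let $[W]$ be the $n\times n$ matrix with entries
$W(x_l,x_i)$ for $l\ne i$ and zero diagonal. Define
\[
\Theta:=\big\{(\Pi,v):\Pi\text{ an orthogonal projector},\ \rank\Pi\le r,\
\|v\|^2+d\|\Pi v\|^2\le1\big\},
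\]
and, for $(\Pi,v)\in\Theta$,
\[
\bW_1:=[\kappa_\Pi W_1],\qquad\bW_2:=[\kappa_\Pi W_2],\qquad
\bW_3:=[\sqrt d\,(\partial_v\kappa_\Pi)W_3].
\]

\begin{lemma}[Entrywise and operator bounds]\label{lem:matrices}
We have $W_1,W_3\prec\tau\sqrt n$ and $W_2\prec\tau\sqrt{n/d}$. Moreover,
\[
\sup_\Theta\big(\|\bW_1\|+\|\bW_2\|+\|\bW_3\|+\|[\kappa_\Pi W_3]\|\big)\prec n\tau.
\]
\end{lemma}

\begin{proof}
Let $j\le q$. Since $\E P_j(x,x')^2=\binom{d+j-1}j$, Gaussian
hypercontractivity gives $P_j(x,x')\prec d^{j/2}$. We claim that
\begin{equation}\label{eq:Pj}
\|[P_j]\|\prec n+\sqrt{nd^j}.
\end{equation}
We use the matrix Rosenthal inequality \cite[Theorem~A.1]{cgt}: if $Z$ has
independent rows $z_l\in\R^N$, then for $m\ge2$,
\[
\big\|\,\|Z\|\,\big\|_{L^m}\le\Big\|\sum_l\E z_lz_l^\top\Big\|^{1/2}
+C\sqrt{m+\log N}\,\big\|\max_l\|z_l\|\big\|_{L^m}.
\]
The matrix $[P_j]$ is four times the average, over all
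$I\subseteq\{1,\dots,n\}$, of its restriction to $I\times I^c$. So it suffices
to treat one such block. Let $\Phi(x):=(h_\alpha(x))_{|\alpha|=j}$. This vector
is isotropic and $\|\Phi(x)\|^2=P_j(x,x)\prec d^j$. The matrix $\Psi$ with rows
$\Phi(x_i)$, $i\in I^c$, therefore satisfies $\|\Psi\|\prec\sqrt n+d^{j/2}$.
Given $\Psi$, the rows $\Psi\Phi(x_l)$, $l\in I$, of the block are independent
with second moment $\Psi\Psi^\top$. Their norms are $\prec\sqrt{nd^j}$ by the
entrywise bound. A second, conditional application proves \eqref{eq:Pj}.

By \eqref{eq:relations}, $a_jd^{j/2}\le C\tau\sqrt{nd}$ for all $j\le q$. Also
$d^{-1/4}\psi\prec1$. With Lemma~\ref{lem:normalization}, this gives the
entrywise bounds and $\|[W_a]\|\prec n\tau$ for $a=1,2,3$. Finally,
\begin{equation}\label{eq:fourier}
\kappa_\Pi(x,x')=\E_\omega\,e^{\mathrm i\omega\cdot\Pi x}
e^{-\mathrm i\omega\cdot\Pi x'},\qquad\omega\sim N(0,I_d).
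\end{equation}
Entrywise multiplication by $\kappa_\Pi$ is thus an average of conjugations by
diagonal unitary matrices, and does not increase operator norms. The same holds
for $\sqrt d\,\partial_v\kappa_\Pi$, since
$\sqrt d\,\E|\omega\cdot\Pi v|\le1$. Both functions are also bounded by one.
\end{proof}

A data-dependent $\Pi$ could align with a single training point, where a
polynomial predictor would be very large. The next lemma shows that the
Gaussian factor prevents this.

\begin{lemma}[Conditional means]\label{lem:means}
There is a function $\Lambda(x)\prec1$ such that, for all $x$ and all
$(\Pi,v)\in\Theta$,
\begin{gather*}
\|\E'[\kappa_\Pi W_1(v\cdot x')y']\|\le\Lambda(x)(1+|v\cdot x|),\\
\|\E'[\kappa_\Pi W_2y']\|+\|\E'[\sqrt d(\partial_v\kappa_\Pi)W_3y']\|\le\Lambda(x).
\end{gather*}
\end{lemma}

\begin{proof}
The terms containing $\psi$ are bounded directly, using $d^{-1/4}\psi\prec1$.
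Each other term is a function of $x$ that is $\prec1$ and free of $(\Pi,v)$,
multiplied by
\[
\E'[P_j(x,x')f(x')\varphi(x')],\qquad
\varphi(x'):=\kappa^\circ(\Pi(x-x'))\,w(x')\,(v\cdot x')^e.
\]
Here $j\le q$, $e=1$ for the first bound and $e=0$ for the second, and
$\kappa^\circ(z)$ is either $e^{-\|z\|^2/2}$ or
$-\sqrt d\,(\Pi v\cdot z)e^{-\|z\|^2/2}$. We hold $x$ fixed.

Split $x=x_U+x_\perp$ along $\cU\oplus\cU^\perp$, so that
$P_j=\sum_{a+b=j}P_a^{\cU}P_b^{\cU^\perp}$. The function $f(x')$ is bounded and
depends only on $x_U'$. The kernel $P_a^{\cU}$ is a fixed polynomial in $2r$
variables. Since \eqref{eq:mehler} is the kernel of the Ornstein--Uhlenbeck
semigroup,
\[
\E_{x_\perp'}\big[P_b^{\cU^\perp}(x_\perp,x_\perp')\varphi(x')\big]
=\frac1{b!}\E_{x_\perp'}\,\partial_t^b\varphi(x^t)\big|_{t=0},\qquad
x^t:=x_U'+tx_\perp+\sqrt{1-t^2}\,x_\perp'.
\]
Differentiation under the expectation is allowed because $\varphi$ is smooth
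with derivatives of polynomial growth. At $t=0$, the derivatives of orders
$1,\dots,q$ of $\Pi x^t$, of $\|x^t\|^2/d$ and of $v\cdot x^t$ are bounded,
respectively, by constant multiples of
\begin{gather*}
\|\Pi(x-x')\|+\|\Pi x'\|+\|x_U\|+\|x_U'\|,\qquad(\|x\|^2+\|x'\|^2)/d,\\
|v\cdot x|+|v\cdot x'|+\|x_U\|+\|x_U'\|.
\end{gather*}
Every derivative of $\kappa^\circ(z)$ stays bounded after multiplication by a
fixed power of $\|z\|$. This absorbs all powers of $\|\Pi(x-x')\|$. By the chain
rule and Lemma~\ref{lem:normalization},
\[
\big|\partial_t^b\varphi(x^t)|_{t=0}\big|
\le(1+|v\cdot x|)^e\big(1+\|x_U\|+\|x\|^2/d\big)^C R_{\Pi,v}(x'),
\qquad\|R_{\Pi,v}\|_{L^2}\le L.
\]
Cauchy--Schwarz in $x'$ completes the proof.
\end{proof}

\subsection{Concentration of an in-sample quadratic statistic}\label{app:abstract}

For a vector $a$, let $\|a\|_{(d)}$ be the Euclidean norm of its $d$ entries of
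largest modulus. Separating these entries from the rest is a standard device
for product processes~\cite{mendelson}. The symbol $\odot$ denotes the
entrywise product.

\begin{lemma}[Quadratic statistics]\label{lem:abstract}
Let $\xi_1,\dots,\xi_n$ be i.i.d. Let $\cN$ be a finite family of pairs of real
functions $(s(\xi),J(\xi,\xi'))$ with $\log|\cN|\le Ld$. Put
$\mathbf s:=(s(\xi_l))_l$ and $\bJ:=(J(\xi_l,\xi_i)\one_{l\ne i})_{l,i}$.
Suppose that, after taking maxima over $\cN$,
\[
\|\mathbf s\|_\infty\prec\tau,\qquad
\max_{l,i}|\bJ_{li}|\prec\tau\sqrt n,\qquad
\|\bJ\|\prec n\tau,\qquad
\big\|(\E'J(\xi_l,\xi'))_l\big\|_{(d)}\prec\tau\sqrt d.
\]
Then $T:=\frac1n\|\mathbf s+\frac1n\bJ\one\|^2$ satisfies
$\max_{\cN}|T-\E T|\prec\tau^2\sqrt{d/n}$.
\end{lemma}

\begin{proof}
All bounds in this proof include a maximum over the relevant finite family.

\emph{Symmetrization.} Let $Z=\sum_{i\in I}c_i$, where $c_i$ depends only on
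$\xi_i$ and on the variables with indices outside $I$. Let $\E_I$ integrate the
variables indexed by $I$. Conditional symmetrization gives
$\|\max|Z-\E_IZ|\|_{L^m}\le2\|\max|\sum_i\varepsilon_ic_i|\|_{L^m}$, with
independent signs $\varepsilon_i$. Now condition on all the $\xi_i$ and split
$c=c'+c''$ in any data-dependent way. For a family of log-cardinality at most
$Ld$, Hoeffding's inequality and a union bound show that
\begin{equation}\label{eq:sym}
\|c'\|_1+\sqrt d\,\|c''\|\prec a\quad\Longrightarrow\quad Z-\E_IZ\prec a.
\end{equation}

\emph{Few entries are large.} For disjoint index sets $I,I'$, let
$h:=\frac1n\bJ_{I,I'}\one$. Clearly $\|h\|\prec\tau\sqrt n$. We claim that
$\|h\|_{(d)}\prec\tau\sqrt d$. Choose a $1/2$-net of the unit sphere on each
support in $I$ of size at most $d$. The union of these nets has log-cardinality
at most $Ld$, and $\|h\|_{(d)}\le2\max_uu^\top h$ over it. Now
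$u^\top h=\frac1n\sum_{i\in I'}(\bJ_{I,I'}^\top u)_i$ has a coefficient vector
of norm $\prec\tau$. By \eqref{eq:sym}, it differs from $\E_{I'}u^\top h$ by
$\prec\tau\sqrt d$. The last hypothesis bounds that expectation, and the claim
follows.

\emph{Decoupling.} Expand
\[
T=\frac1n\sum_l\mathbf s_l^2+\frac2{n^2}\sum_{l\ne i}\mathbf s_l\bJ_{li}
+\frac1{n^3}\sum_{l\ne i}\bJ_{li}^2
+\frac1{n^3}\sum_{l,i,j\text{ distinct}}\bJ_{li}\bJ_{lj}.
\]
Assign each index independently and uniformly to one of $I_1,I_2,I_3$. The four
sums are $3$, $9$, $9$ and $27$ times the averages of their restrictions to
$l\in I_1$, $i\in I_2$, $j\in I_3$. It thus suffices to treat each restricted
sum $Z$ for a fixed assignment. Since
\[
Z-\E Z=(Z-\E_{I_1}Z)+\E_{I_1}(Z-\E_{I_2}Z)+\E_{I_1}\E_{I_2}(Z-\E_{I_3}Z),
\]
we only need to apply \eqref{eq:sym} to each group on which $Z$ depends.

Put $h:=\frac1n\bJ_{I_1,I_2}\one$ and $\tilde h:=\frac1n\bJ_{I_1,I_3}\one$, and
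restrict $\mathbf s$ to $I_1$. In the first and third sums, every coefficient
is $\prec\tau^2/n$. In the second, the coefficient vectors are
$2\mathbf s\odot h/n$ and $2\bJ_{I_1,I_2}^\top\mathbf s/n^2$. In the fourth,
the vectors for $I_2$ and $I_3$ are $\bJ_{I_1,I_2}^\top\tilde h/n^2$ and
$\bJ_{I_1,I_3}^\top h/n^2$. All these vectors have norm $\prec\tau^2/\sqrt n$,
so \eqref{eq:sym} applies with $c'=0$.

The remaining vector is $c=h\odot\tilde h/n$. Let $c'$ be its restriction to
the positions of the $d$ largest entries of $h$. The other entries of $h$ are
at most $\|h\|_{(d)}/\sqrt d$ in modulus. Hence
\[
\|c'\|_1+\sqrt d\,\|c''\|\le\frac2n\|h\|_{(d)}\|\tilde h\|
\prec\tau^2\sqrt{d/n}.\qedhere
\]
\end{proof}

\subsection{Uniform concentration of the AGOP}\label{app:uniform}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
By homogeneity we may take $(\Pi,v)\in\Theta$. Both quadratic forms are sums
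over the $p$ outputs, so fix one output and let $\mathbf y\in[-1,1]^n$ be its
vector of labels. Put $b:=(v\cdot x_l)_l$ and
$\boldsymbol\chi:=(\chi(x_l))_l$. For $a\in\R^n$, define $\mathbf g(a)\in\R^n$
by $\mathbf g(a)_l:=\frac1n\sum_i\partial_vK_\Pi(x_l,x_i)a_i$. By
Lemma~\ref{lem:normalization} and \eqref{eq:gradient},
\begin{equation}\label{eq:gvec}
\mathbf g(a)=\tau\,\boldsymbol\chi\odot b\odot a
+\tfrac1n\big(\bW_1(b\odot a)+b\odot\bW_2a+\bW_3a\big).
\end{equation}
Let $\mathbf K$ be the kernel matrix and
$\hat a:=(D+\lambda)(\mathbf K+\lambda I)^{-1}\mathbf y$. The chosen output
contributes $\|\mathbf g(\hat a)\|^2/n$ to $v^\top\widehat Gv$ and
$\E\|\mathbf g(\mathbf y)\|^2/n$ to $v^\top Gv$.

\emph{Discretization.} The vector $\mathbf g(\mathbf y)$ is bounded and
Lipschitz on $\Theta$, with both constants $\prec d^C$. To control
$\|\mathbf g(\mathbf y)\|^2$ and its mean, we may therefore replace $\Theta$ by
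a $d^{-C'}$-net $\cN\subset\Theta$ with $C'$ large. Since the ranks are at most
$r$, we can take $\log|\cN|\le Cd\log d$.

\emph{Truncation.} Let a bar denote clipping to $[-\log d,\log d]$. For fixed
$v$, the quantity $\|b-\bar b\|$ is a $1$-Lipschitz function of the Gaussian
inputs, and its mean is at most one. Gaussian concentration gives
$\max_{\cN}\|b-\bar b\|\prec\sqrt d$. Hence also
$\max_{\cN}\|b\|_{(d)}\prec\sqrt d$.

Let $\bar{\mathbf g}$ be \eqref{eq:gvec} with $a=\mathbf y$ and with $\bar b$
in place of $b$. Then
\[
\|\mathbf g(\mathbf y)-\bar{\mathbf g}\|\le
\big(\tau\|\boldsymbol\chi\|_\infty+\tfrac1n\|\bW_1\|
+\tfrac1n\|\bW_2\mathbf y\|_\infty\big)\|b-\bar b\|.
\]
The $l$th entry of $\bW_2\mathbf y/n$ is a sum over $i\ne l$. Its coefficient
vector has norm $\prec\tau/\sqrt d$ by Lemma~\ref{lem:matrices}, and its mean
given $x_l$ is $\prec1$ by Lemma~\ref{lem:means}. By \eqref{eq:sym},
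$\max_{\cN}\|\bW_2\mathbf y\|_\infty/n\prec\tau$. Consequently,
\begin{equation}\label{eq:trunc}
\max_{\cN}\|\mathbf g(\mathbf y)-\bar{\mathbf g}\|\prec\tau\sqrt d.
\end{equation}

\emph{Concentration.} The vector $\bar{\mathbf g}$ has the form in
Lemma~\ref{lem:abstract}. With $y$ now denoting the chosen output,
\[
s=\tau\chi(x)\,\overline{v\cdot x}\;y,\qquad
J=\big(\kappa_\Pi W_1\overline{v\cdot x'}+\kappa_\Pi W_2\overline{v\cdot x}
+\sqrt d(\partial_v\kappa_\Pi)W_3\big)y'.
\]
Lemmas~\ref{lem:normalization} and~\ref{lem:matrices} give the first three
hypotheses. Removing the clipping from $v\cdot x'$ changes $\E'J$ by at most
$C(\E'W_1^2)^{1/2}e^{-c\log^2d}\prec1$. So the fourth hypothesis follows from
Lemma~\ref{lem:means} and the bound on $\|b\|_{(d)}$. Also
$\max_{\cN}\|\bar{\mathbf g}\|\prec\tau\sqrt n$. Since \eqref{eq:trunc} is a
moment bound, it controls the effect of truncation on the expectation as well.
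Lemma~\ref{lem:abstract} now gives
\begin{equation}\label{eq:idealconc}
\sup_\Theta\|\mathbf g(\mathbf y)\|\prec\tau\sqrt n,\qquad
\sup_\Theta\frac1n\Big|\|\mathbf g(\mathbf y)\|^2-\E\|\mathbf g(\mathbf y)\|^2\Big|
\prec\tau^2\sqrt{d/n}.
\end{equation}

\emph{Ridge coefficients.} The off-diagonal part of $\mathbf K$ is
$\sqrt d\,[\kappa_\Pi W_3]$. Lemmas~\ref{lem:normalization}
and~\ref{lem:matrices}, together with \eqref{eq:relations}, yield
\[
\sup_\Pi\|\mathbf K-DI\|\prec\frac{D\gamma}{\sqrt d}+n\tau\sqrt d
\le\frac{CD}{\sqrt n}.
\]
Thus, with probability at least $1-d^{-20}$, for all $\Pi$ and $\lambda\ge0$
the matrix $\mathbf K+\lambda I$ is invertible and
$\|\hat a-\mathbf y\|\le L$. Since
$\|b\|_\infty\le\max_l\|x_l\|\prec\sqrt d$, the linear map \eqref{eq:gvec} has
norm $\prec\tau\sqrt d$ uniformly on $\Theta$. Hence
$\|\mathbf g(\hat a)-\mathbf g(\mathbf y)\|\le L\tau\sqrt d$ outside an event of
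probability $2d^{-20}$. Combining this with \eqref{eq:idealconc} and summing
over the outputs proves the theorem.
\end{proof}

\subsection{Structure of the expected AGOP}\label{app:mean}

\begin{lemma}[Block structure]\label{lem:blocks}
Let $\Pi$ be an orthogonal projector of rank at most $r$, and let
$S\subseteq\cU$. Put $Q:=I-\Pi$ and $e:=\|\Pi-\Pi_S\|$. There is a number
$\beta\in[\tau^2/4,L\tau^2]$ such that $G=G(\Pi)$ satisfies
\[
\Pi G\Pi\succeq c\tau^2d\,\Pi,\qquad
\|QG\Pi\|\le L\tau\sqrt d,\qquad
\|QGQ-\beta Q-2\tau F_S\|\le\tau(L\delta+Ce).
\]
\end{lemma}

\begin{proof}
Let $\mu(x):=\E'[\nabla K_\Pi(x,x')y'^\top]$. Separate the term $i=1$ in
\eqref{eq:G} and use $\|y\|=1$. This gives
\begin{equation}\label{eq:Gexp}
G=N+\tau\big(1-\tfrac1n\big)(H+H^\top)
+\big(1-\tfrac1n\big)\big(1-\tfrac2n\big)\E[\mu\mu^\top],
\end{equation}
where
\[
N:=\tau^2\E[\chi^2xx^\top]+\frac{n-1}{n^2}\E[\nabla K_\Pi\nabla K_\Pi^\top],
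\qquad H:=\E[\chi\,x\,(\mu f)^\top].
\]
Write $\|v\|_\Pi^2:=\|v\|^2+d\|\Pi v\|^2$. Lemma~\ref{lem:means} implies
\begin{equation}\label{eq:Hbound}
v^\top\E[\mu\mu^\top]v\le L\|v\|_\Pi^2,\qquad
|u^\top Hv|\le L\|u\|\,\|v\|_\Pi.
\end{equation}

\emph{The label-free part.} The matrix $N$ commutes with every orthogonal map
that preserves $\range\Pi$. Hence $N=\beta_0Q+\beta_1\Pi$ for scalars
$\beta_0,\beta_1$. Lemmas~\ref{lem:normalization} and~\ref{lem:matrices} give
$\tau^2/2\le\beta_0\le L\tau^2$. For a unit vector $v\in\range\Pi$, the same
lemmas give
\[
\partial_vK_\Pi-(\partial_v\kappa_\Pi)\tilde P\prec\tau\sqrt n,\qquad
\tilde P:=\sum_{j=1}^qa_jP_j.
\]
Given $(\Pi x,\Pi x')$, the function $\tilde P$ is a linear combination of the
mutually orthogonal Hermite kernels on $\ker\Pi$. The one of degree $q$ has
coefficient $\zeta$. Therefore
$\E[\tilde P^2\mid\Pi x,\Pi x']\ge c\zeta^2d^q=c\tau^2nd$. Also
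$\E(\partial_v\kappa_\Pi)^2\ge c$. So $\beta_1\ge c\tau^2d$. Since
$\tau\ge1/\delta\gg L$, the first two claims follow from \eqref{eq:Gexp} and
\eqref{eq:Hbound}. Using $\tau\delta\ge1$, we also obtain
\begin{equation}\label{eq:QGQ}
\|QGQ-\beta_0Q-\tau Q(H+H^\top)Q\|\le L\tau\delta.
\end{equation}

\emph{Simplifying the cross term.} For unit vectors $u,v\in\ker\Pi$,
\[
u^\top Hv=\E\Big[\chi ww'(u\cdot x)\big(f(x)\cdot f(x')\big)\kappa_\Pi
\Big(\sum_{j=1}^qa_j\partial_vP_j-\theta d^{-1/4}\psi(x')\,v\cdot x
-\nu\,(v\cdot x)P\Big)\Big].
\]
Define a matrix $H^\circ(\Pi)$ by setting, for all $u,v\in\R^d$,
\[
u^\top H^\circ(\Pi)v:=\E\Big[(u\cdot x)\big(f(x)\cdot f(x')\big)\kappa_\Pi
\Big(\sum_{j=1}^ka_j\partial_vP_j-\theta\,v\cdot x\Big)\Big].
\]
Insert \eqref{eq:fourier}. For each $\omega$, both expressions pair a function
of $x$ with a function of $x'$ through an integral operator on $L^2$. The
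operators with kernels $\partial_vP_j$ and $P$ have norms at most $\sqrt j$ and
$C\sqrt d$. So the term with $\nu$ is at most $Ld^{-1/2}$, the term $j=q$ is at
most $L\zeta$, and replacing $\chi ww'$ by one in the others costs $Ld^{-1/2}$.

Next, $d^{-1/4}\psi(x')-1=-(\|x'\|^2-d)/(2\sqrt d)$ has inner product
$O(d^{-1/2})$ with $f(x')e^{-\mathrm i\omega\cdot\Pi x'}$, because the latter is
a bounded function of at most $r+1$ orthonormal coordinates. Altogether,
$\|Q(H-H^\circ(\Pi))Q\|\le L\delta$.

The same representation gives $\|H^\circ(\Pi)\|\le C$ and
$\|H^\circ(\Pi)-H^\circ(\Pi_S)\|\le Ce$, because
\[
\E_\omega\big\|e^{\mathrm i\omega\cdot\Pi x}-e^{\mathrm i\omega\cdot\Pi_Sx}\big\|_{L^4}
\le C\|\Pi-\Pi_S\|_F\le C\sqrt{2r}\,e.
\]
Thus $QHQ$ is within $L\delta+Ce$ of the compression of $H^\circ(\Pi_S)$ to
$S^\perp$.

\emph{Evaluation at $\Pi_S$.} Let $v\perp S$. Since
$P_j=\sum_bP^S_{j-b}P_b^{S^\perp}$, we have
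$\E'[\kappa_{\Pi_S}\partial_vP_j\,f(x')]=\sum_{b=1}^j\cK_{j-b}\partial_vf_b$.
Multiplication by $v\cdot x$ is $\partial_v^*+\partial_v$, so
\[
\langle(v\cdot x)f,\cK_{j-b}\partial_vf_b\rangle
=\langle\partial_vf_b,\cK_{j-b}\partial_vf_b\rangle
+\langle f_{b-2},\cK_{j-b}\partial_v^2f_b\rangle.
\]
The term $-\theta\,v\cdot x$ contributes
\[
-\theta\langle(v\cdot x)^2f,\cK_0f_0\rangle
=-\theta\|v\|^2\langle f_0,\cK_0f_0\rangle
-\theta\langle f_0,\cK_0\partial_v^2f_2\rangle.
\]
Its last part cancels the second term of the summand $j=b=2$. Comparing with
\eqref{eq:B}--\eqref{eq:A}, we find
\[
v^\top H^\circ(\Pi_S)v=v^\top F_Sv-\theta\langle f_0,\cK_0f_0\rangle\|v\|^2.
\]
With \eqref{eq:QGQ}, this proves the third claim for
$\beta:=\beta_0-2\tau\theta\langle f_0,\cK_0f_0\rangle$.
\end{proof}

\subsection{One feature update and the induction}\label{app:step}

\begin{lemma}[One step]\label{lem:step}
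On the event of Theorem~\ref{thm:uniform}, the following holds for a
sufficiently small constant $c_1$. Let $\Pi$ be any orthogonal projector with
$e:=\|\Pi-\Pi_{S_t}\|\le c_1\sqrt\delta$, and let $\Pi_+$ be its update under
Algorithm~1. Then
\[
\|\Pi_+-\Pi_{S_{t+1}}\|\le Ce+L\delta.
\]
If $S_{t+1}=S_t$, then moreover $\|\Pi_+-\Pi\|\le L\delta/\sqrt d$.
\end{lemma}

\begin{proof}
Write $S:=S_t$ and $s:=\rank\Pi=\dim S$. Take $\beta$ from
Lemma~\ref{lem:blocks} and set $Z:=\widehat G(\Pi)-\beta I$. Recall that
$\tau^2\sqrt{d/n}=\tau\delta$. Theorem~\ref{thm:uniform} bounds the blocks
$(Q,Q)$, $(Q,\Pi)$ and $(\Pi,\Pi)$ of $\widehat G-G$ by $L\tau\delta$,
$L\tau\delta\sqrt d$ and $L\tau\delta d$. Hence
\[
\Pi Z\Pi\succeq c\tau^2d\,\Pi,\qquad\|QZ\Pi\|\le L\tau\sqrt d,\qquad
\|QZQ-2\tau F_S\|\le\tau(L\delta+Ce).
\]

\emph{Old directions.} By Weyl's inequality, $Z$ has $s$ eigenvalues above
$c\tau^2d/2$, and the others have modulus at most $L\tau\sqrt d$. Let
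$\tilde\Pi$ and $\tilde Q$ be the spectral projectors of these two groups. The
Davis--Kahan theorem gives
\begin{equation}\label{eq:retain}
\|\tilde\Pi-\Pi\|\le\frac L{\tau\sqrt d}\le\frac{L\delta}{\sqrt d}.
\end{equation}

\emph{New directions.} Since $\tilde Q$ commutes with $Z$,
\[
Z\tilde Q-QZQ=(\Pi\tilde Q)(Z\tilde Q)+(QZ\Pi)(\Pi\tilde Q)+QZQ(\tilde Q-Q).
\]
Each product has one factor bounded by $L\tau\sqrt d$ and one bounded by
$L/(\tau\sqrt d)$. The total is at most $L\le L\tau\delta$. Therefore
\begin{equation}\label{eq:new}
\|Z\tilde Q-2\tau F_S\|\le\tau\epsilon,\qquad\epsilon:=L\delta+Ce.
\end{equation}
The population path contains at most $r+1$ subspaces, which do not depend on
$d$ in the basis $U$. So the nonzero eigenvalues of $F_S$ have modulus at least
$c$. Thus $Z$ has $s+\rank F_S\le r$ eigenvalues of modulus at least $c\tau$,
and all its other eigenvalues have modulus at most $\tau\epsilon$.

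\emph{The threshold.} It follows that
$|\med\widehat G-\beta|\le\tau\epsilon$. As $\vartheta=\sqrt\delta/\tau$,
\[
\tau\sqrt\delta/8\le\vartheta\med\widehat G\le L\tau\sqrt\delta.
\]
For small $c_1$ we have $2\epsilon<\sqrt\delta/8$, and $L\sqrt\delta\to0$. The
update therefore selects exactly the $s+\rank F_S$ large eigenvalues of $Z$.
That is, $\Pi_+=\tilde\Pi+\Pi'$, where $\Pi'$ is the spectral projector of
$Z\tilde Q$ for eigenvalues of modulus at least $c\tau$. By \eqref{eq:new} and
Davis--Kahan, $\|\Pi'-\Pi_{\range F_S}\|\le C\epsilon$. The first claim follows
from \eqref{eq:retain} and Proposition~\ref{prop:population}(ii). If
$S_{t+1}=S_t$, then $F_S=0$ and $\Pi'=0$, so \eqref{eq:retain} is the second
claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Theorem~\ref{thm:uniform}. It covers all projectors of
rank at most $r$ and all $\lambda\ge0$, so Lemma~\ref{lem:step} applies to the
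data-dependent iterates. Let $e_t:=\|\Pi_t-\Pi_{S_t}\|$, so that $e_0=0$.

As long as $e_t\le c_1\sqrt\delta$, we have $e_{t+1}\le Ce_t+L\delta$ during the
initial steps in which $S_t$ grows. There are at most $r$ of these. Afterwards,
$e_{t+1}\le e_t+L\delta/\sqrt d$. Taking $C\ge1$, these recursions give
$e_t\le(rC^r+1)L\delta$ for $t\le\sqrt d$. For large $C_0$, this is below both
$c_1\sqrt\delta$ and $1/\log d$, which closes the induction. Orthogonal
projectors at distance less than one have equal rank.
\end{proof}

\subsection{The final predictor}\label{app:prediction}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
The first bound follows from Theorem~\ref{thm:main},
Proposition~\ref{prop:population} and \eqref{eq:leap}.

Let $\mathcal F$ be the union, over projectors $\Pi$ of rank $r$, of the balls
of radius $\delta^{-1/2}$ in the spaces of $\kappa_\Pi$. Comparison with the
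zero function shows that $\hat f\in\mathcal F$. For fixed $\Pi$ and fixed
inputs, $\|\frac1n\sum_i\varepsilon_i\kappa_\Pi(x_i,\cdot)\|_{\mathcal H}$ has
mean at most $n^{-1/2}$ over the random signs, and changes by at most $2/n$
when one sign changes. Its square is Lipschitz in $\Pi$ with constant
$\prec d$. The bounded-differences inequality and a net over $\Pi$ therefore
bound the Rademacher complexity of each output of $\mathcal F$ by
$L\delta^{-1/2}\sqrt{d/n}$.

On $\mathcal F$, the squared loss is at most $4/\delta$ and is
$4\delta^{-1/2}$-Lipschitz in each output. By contraction and bounded
differences, with probability at least $1-d^{-10}$ the empirical and population
risks differ on $\mathcal F$ by at most $L\delta^{-1}\sqrt{d/n}\le L\delta$.

Let $h$ attain $\mathfrak a(\delta)\le1$, so that
$\|h\|_{\mathcal H}^2\le1/\delta$. Choose an orthonormal basis $V$ of
$\range\Pi_r$ with $\|V-U\|_F\le L\delta$. The function $h(V^\top x)$ lies in
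the space of $\kappa_{\Pi_r}$ and has norm $\|h\|_{\mathcal H}$. Since $h$ is
$\|h\|_{\mathcal H}$-Lipschitz,
$\|h(V^\top x)-h(U^\top x)\|_{L^2}^2\le L\delta$. Optimality of $\hat f$ now
gives
\[
\|\hat f-f\|_{L^2}^2\le\|h(V^\top x)-f\|_{L^2}^2+\delta\|h\|_{\mathcal H}^2+L\delta
\le2\mathfrak a(\delta)+L\delta.\qedhere
\]
\end{proof}

\end{document}
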